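\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{la}{Lemma}[section]
\newtheorem{thm}[la]{Theorem}
\newtheorem{cor}[la]{Corollary}
\newtheorem{pro}[la]{Proposition}
\newtheorem{den}{Definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\proof{\noindent{\bf Proof.\quad}}
\def\qed{\hspace*{\fill}\vrule height6pt width4pt depth0pt\medskip}
\DeclareMathOperator{\df}{def}

\title{Simulating Column-Sparse Multi-Group Tests by\\ Ordinary Group Tests under Standard Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}\bf Abstract\end{center}
In multi-group testing a test may contain several copies of an item, and its outcome is the exact
sum of the real values in it. This paper asks how many ordinary tests, with at most one copy of
each item, are needed to reproduce all outcomes of a given nonadaptive multi-group design. Suppose
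the design has $t$ tests and each item occurs in at most $s$ of them, with fewer than $q$ copies in
each. We prove that, as $t/s\to\infty$, the worst-case answer is
$$(1+o(1))\,t\,\max\Big\{1,\frac{2\log q}{\log (t/s)}\Big\},$$
uniformly in $q$. Thus multiplicities up to $\sqrt{t/s}$ can be removed with only $o(t)$ extra
tests. As an application, we extend the classical coin weighing theorem to every fixed finite set
$D$ of real statuses. Identifying an arbitrary vector of $D^n$ takes
$(2\log\kappa(D)+o(1))n/\log n$ nonadaptive ordinary tests, where $\kappa(D)$ is the exponential
growth rate of the number of copies that a single multi-group test needs for this task.

\section{Introduction}

Group testing learns about a collection of items by measuring pools of them. In the additive
version, also known as coin weighing, a test is a subset of the items and reports the sum of their
values. Chang, Chen, Guo and Huang \cite{CCGH} proposed {\it multi-group testing}, in which a test
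is a multiset and the value, or {\it status}, of an item lies in a prescribed finite set
$D\subset\R$. Tests with repeated items also appear in \cite{EM,Jevtic,Lin}.

A multiset looks like a stronger instrument than a set, and this paper measures the difference. One
test with fewer than $q$ copies of each item can always be replaced by $\lceil\log q\rceil$
ordinary tests, one for each binary digit of the multiplicities. (Logarithms are to base 2.) Our
question is whether a whole design can be replaced more cheaply than by treating its tests one at
a time.

The model is as follows. A matrix is {\it $q$-ary} if its entries lie in $\{0,1,\dots,q-1\}$. A
nonadaptive design with $t$ tests on $n$ items is a $q$-ary $t\times n$ matrix $A$, and its outcome
on the status vector $x\in\R^n$ is $Ax$, observed without noise. The {\it weight} of a column is its
number of nonzero entries, that is, the number of tests in which the item occurs.

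\begin{den}
A matrix $B$ simulates $A$ if $Bx=Bx'$ implies $Ax=Ax'$ for all $x,x'\in\R^n$. For integers
$1\le s\le t$ and $q,r\ge2$, let $\sigma_r(t,s,q)$ be the least $T$ such that every $q$-ary matrix
with $t$ rows and columns of weight at most $s$ is simulated by an $r$-ary matrix with $T$ rows.
\end{den}

Ordinary tests are the case $r=2$. The definition does not involve the number of items, the set
$D$ or the sparsity of $x$. In the terms of \cite{CCGH}, $B$ is additive $(D,d)$-separable
(injective on the vectors of $D^n$ with at most $d$ nonzero entries) whenever $A$ is.

\subsection*{Motivation and related work}

Designs with light columns are common. For instance, the first and third constructions in
\cite{CCGH} are obtained by placing multiplicities on binary disjunct matrices, and the usual
disjunct matrices put each item in a small fraction of the tests. It is natural to ask whether the
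multiplicities in such designs achieve anything that a similar number of subsets cannot.

The closest earlier work concerns coin weighing. Erd\H{o}s and R\'enyi \cite{ER} showed that
identifying $x\in\{0,1\}^n$ takes at least $(2-o(1))n/\log n$ nonadaptive ordinary tests.
Lindstr\"om \cite{Lin} and Cantor and Mills \cite{CM} attained this bound, and \cite{Lin} also
treats $D=\{0,1,\dots,m-1\}$. These constructions, and that of Bshouty \cite{Bsh}, already extract
weighted sums from subset sums. There a weighted sum comes mixed with contributions of other items,
which are separated by using the discreteness of $x$. A simulation has to work for all real $x$.
Jiang and Polyanskii \cite{JP} extended the sharp constant to problems that reduce to statuses in
arithmetic progression. Martinsson \cite{Mar} obtained bounds of the optimal order for many query
problems, and Hahn-Klimroth and M\"uller \cite{HM} did so, with efficient decoding, for random
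sparse vectors.

Simulation amounts to writing all columns of $A$ as subset sums of a few vectors. With coefficients
$0,\pm1$, the least number of such vectors is the lower 1-span dimension studied by Candela and
Helfgott \cite{CH}. Refining an argument of Lev and Yuster \cite{LY}, they bound it from below by
the method of Erd\H{o}s and R\'enyi. Our lower bound uses the same method, in the entropy form of
Pippenger \cite{Pip}.

The upper bound borrows two ideas from distributed storage. One is to recover a symbol in many
disjoint ways from parity checks that meet only in that symbol \cite{DGRS,FVY}. The other is to
distribute requests by expansion and Hall's theorem \cite{IKOS}. The known codes do not give our
bound directly. Our identities must hold over $\R$ with coefficients $0$ and $1$, and the
graph-based batch codes of rate near one in \cite{DGRS} serve only about $t^{1/3}$ requests in
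total, whereas we allow $s$ to be a small constant multiple of $t$.

\subsection*{Our contribution}

The main result, Theorem \ref{main}, is that
$$\sigma_r(t,s,q)=(1+o(1))\,t\,\max\Big\{1,\frac{\log q}{\log (r\sqrt{t/s})}\Big\}
\qquad\mbox{as }t/s\to\infty,$$
uniformly in $q$ and $r$. Without any condition on $t/s$, the formula holds up to an absolute
constant factor. For $r=2$ and $q\ge\sqrt{t/s}$ it improves on binary expansion by a factor of
about $\frac12\log(t/s)$, and this factor is best possible. We know of no earlier determination of
this quantity.

We then apply the result to an arbitrary fixed finite set $D\subset\R$, with no sparsity
assumption. If $\log r=o(n)$, the optimal number of $r$-ary tests for $D^n$ is asymptotic to
$n\log\kappa(D)/\log(r\sqrt n)$. Here $\kappa(D)$ is a constant defined by the problem with a single
test. We do not have a closed formula for $\kappa(D)$ in general. For the set $\{-k,0,1\}$, used in
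\cite{CCGH} to model an inhibitor that cancels $k$ positives, and integer $k\ge1$, we show that the
entropy bound $\kappa(D)\ge3$ is attained exactly when $k\equiv1\pmod 3$.

Section 2 treats multiplicities that are small enough to be removed at almost no cost. Section 3
proves the general formula, and Section 4 gives the application.

\section{The case of few copies}

We first restate the problem. Write $[t]=\{1,\dots,t\}$, let $e_i$ be the $i$th unit vector, and
let $\one_G$ be the indicator vector of $G\subseteq[t]$. Let $V(t,s,h)$ be the set of vectors of
weight at most $s$ in $\{0,1,\dots,h\}^t$. A list of vectors {\it $r$-generates} a set if every
member of the set is a linear combination of the list with coefficients in $\{0,\dots,r-1\}$. Lists
may have repeated members.

\begin{la}\label{gen}
$B$ simulates $A$ if and only if $A=WB$ for some real matrix $W$. Moreover, $\sigma_r(t,s,q)$ is
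the least length of a list in $\R^t$ that $r$-generates $V(t,s,q-1)$.
\end{la}
\proof Both conditions in the first sentence say that $\ker B\subseteq\ker A$. Given a generating
list, take it as the columns of $W$, and take the coefficient vectors of the columns of $A$ as the
columns of $B$. Conversely, let $A$ have all of $V(t,s,q-1)$ as its columns. If $A=WB$ with $B$
$r$-ary, then the columns of $W$ form a generating list.\qed

So any decoder for $A$ serves for $B$ after one multiplication by $W$. The following example, with
$s=1$, shows the basic mechanism.

\begin{example}\label{plane}\rm
Let $t=p^2$ with $p$ prime, and identify the tests of $A$ with the points of the affine plane over
$\mathbb F_p$. Fix $h\le p$ parallel classes. Make one ordinary test for each point and one for each
of the $hp$ lines in these classes. Suppose an item has $j\le h$ copies in test $i$ of $A$ and
occurs nowhere else. Put it in the tests of $j$ lines through $i$, and in the tests of all points
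other than $i$ on these $j$ lines. Now, for any point $i'$, add the outcomes of the $h$ lines
through $i'$ and subtract the outcome of the point $i'$. The item is counted $j$ times if $i'=i$,
and zero times otherwise. Hence $\sigma_2(p^2,1,h+1)\le p^2+hp$.

In particular, give each test of $A$ its own $m$ items, with multiplicities $1,2,4,\dots,2^{m-1}$,
where $m$ is largest with $2^{m-1}\le p/\log p$. Then $(1+o(1))p^2$ ordinary tests identify
$n=(1+o(1))p^2\log p$ binary statuses. This is a short proof of the classical upper bound
$(2+o(1))n/\log n$.\qed
\end{example}

For larger $s$ the lines used by different entries of a column overlap. We control this by working
in many small planes. Given $c$ partitions of $[t]$, call their parts {\it blocks}, and regard blocks
of different partitions as distinct. For $X\subseteq[t]$ let $\Gamma(X)$ be the set of blocks that
meet $X$, and put
$$\df(X)=c|X|-|\Gamma(X)|=\sum_{G\in\Gamma(X)}(|G\cap X|-1).$$
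The next lemma is a standard expansion estimate.

\begin{la}\label{exp}
Let $a>1$ be real and let $c$ and $N\le t$ be positive integers. There are $c$ partitions of $[t]$,
each into at most $3t/N$ blocks of size at most $N$, such that $\df(X)<a|X|$ whenever
$1\le|X|\le t\,(25cN)^{-a/(a-1)}$.
\end{la}
\proof Take the fibres of $c$ independent uniformly random maps from $[t]$ to $[\lceil t/N\rceil]$.
Fix $X$ of a size $x$ in the stated range, and expose the $cx$ values of the maps on $X$ one by one.
Then $\df(X)$ counts the values that repeat an earlier value of the same map. Each value is a repeat
with conditional probability at most $xN/t$. With $j=\lceil ax\rceil$, and since $ecNx/t<1$,
$$\Pr[\df(X)\ge ax]\le\binom{cx}{j}\Big(\frac{xN}{t}\Big)^j\le\Big(\frac{ecNx}{t}\Big)^{ax}.$$
There are at most $(et/x)^x$ sets of size $x$. Some such set fails with probability at most
$$\big(e\,(ecN)^a(x/t)^{a-1}\big)^x\le\big(e\,(e/25)^a\big)^x\le3^{-x}.$$
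These bounds sum to at most $1/2$, so for some choice of the maps no set fails. Finally cut each
fibre into as few pieces of size at most $N$ as possible. This does not increase $\df(X)$, and it
leaves at most $\lceil t/N\rceil+t/N\le3t/N$ blocks in each partition.\qed

The construction has two steps. The first trades large entries for entries of bounded size while
keeping the vector sparse. By the {\it sum} of a list of sets we mean the sum of their indicator
vectors.

\begin{la}\label{step1}
For every $0<\delta<1/2$ there are integers $c$ and $K_0$ with the following property. If
$K=t/s\ge K_0$ and $h\le K^{1/2-\delta}$, then there is a list of at most $3cK^{-\delta/2}t$ subsets
of $[t]$ such that, for every $b\in V(t,s,h)$, some sublist has sum $b+u$, where
$u\in\{0,\dots,c\}^t$ has weight at most $2K^{-\delta}t$.
\end{la}
\proof Fix $c\ge3$ with $(1-\delta)\frac{c-1}{c-2}<1$, and choose a prime $p$ with
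$K^{(1-\delta)/2}\le p\le2K^{(1-\delta)/2}$. For large $K$ we have $(25cp^2)^{(c-1)/(c-2)}\le K$.
So Lemma \ref{exp}, with $N=p^2$ and $a=c-1$, gives partitions in which $|\Gamma(X)|>|X|$ whenever
$1\le|X|\le s$.

Embed each block in its own affine plane over $\mathbb F_p$. Choose $h\le p$ parallel classes of
that plane, and put the intersections of their lines with the block in the list. The length of the
list is at most $(3ct/p^2)\,hp\le3cK^{-\delta/2}t$.

Let $b\in V(t,s,h)$. By Hall's theorem the points $i$ in the support of $b$ can be given distinct
blocks $G_i\ni i$. In the plane of $G_i$ select $b_i$ listed lines through $i$. Any two of them meet
only in $i$, so their sum is $b_ie_i+\one_{U_i}$ with $U_i\subseteq G_i$ and $|U_i|\le hp$. Put
$u=\sum_i\one_{U_i}$. The blocks $G_i$ are distinct and each point lies in $c$ blocks, so the entries
of $u$ are at most $c$. Its weight is at most $shp\le2K^{-\delta}t$.\qed

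The second step turns bounded entries into zeros and ones.

\begin{la}\label{step2}
For every positive integer $h$ and every $\eta>0$ there is $\gamma>0$ with the following property.
For every $t$ there is a list of at most $\eta t$ subsets of $[t]$ such that, for every
$b\in\{0,\dots,h\}^t$ of weight at most $\gamma t$, some sublist has sum $b+u$ with $u\in\{0,1\}^t$.
\end{la}
\proof Put $c=h+5$, $N=\lceil3c/\eta\rceil$ and $\gamma=(25cN)^{-4}$. If $\gamma t<1$, the empty list
works. Otherwise $N\le t$, and we list the blocks given by Lemma \ref{exp} with $a=3/2$. There are
at most $\eta t$ of them, and $\df(X)<\frac32|X|$ whenever $1\le|X|\le cN\gamma t$.

Let $1\le|S|\le\gamma t$ and $i\in S$. Call a block $G\ni i$ {\it free for $i$} if no point of
$G\setminus\{i\}$ lies in another block of $\Gamma(S)$. We claim that some $i\in S$ has at least $h$
free blocks.

Let $Y$ be the set of points outside $S$ that lie in at least two blocks of $\Gamma(S)$. Let $M$ be
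the number of pairs $(y,G)$ with $y\in Y\cap G$ and $G\in\Gamma(S)$, so that $|Y|\le M/2$. Since
$|S\cup Y|\le cN|S|$,
$$\df(S)+M=\sum_{G\in\Gamma(S)}\big(|G\cap(S\cup Y)|-1\big)\le\df(S\cup Y)<\frac32|S|+\frac34M.$$
Hence $4\df(S)+M<6|S|$. Now count the pairs $(i,G)$ with $i\in S\cap G$ and $G$ not free for $i$.
At most $2\df(S)$ of them have $|G\cap S|\ge2$. In each of the others $G\cap S=\{i\}$ and $G$ meets
$Y$, so there are at most $M$ of those. The total is less than $6|S|$. Thus some $i\in S$ lies in at
most five blocks that are not free for it, which proves the claim.

Given $b$, start with $S$ equal to its support. Choose $i$ as in the claim, select $b_i$ blocks free
for $i$, delete $i$ from $S$, and repeat until $S$ is empty. A block $G$ selected for $i$ contains no
other point of the current $S$, because such a point lies in $c\ge2$ blocks of $\Gamma(S)$. So $G$ is
never selected again. Also $G\setminus\{i\}$ is disjoint from every other block selected at the same
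or a later step, since all of these belong to the current $\Gamma(S)$. The sets $G\setminus\{i\}$
are therefore pairwise disjoint. The selected blocks sum to $b+\one_U$, where $U$ is the union of
these sets.\qed

\begin{thm}\label{few}
For every $0<\eps<1$ there is $K_0$ such that the following holds. If $K=t/s\ge K_0$, $r\ge2$ and
$h\le(r\sqrt K)^{1-\eps}$, then $V(t,s,h)$ is $r$-generated by at most $(1+\eps)t$ integer vectors.
\end{thm}
\proof Put $\delta=\eps/4$ and $h_0=\lfloor K^{1/2-\delta}\rfloor$. Let $\mathcal L$ be the list of
Lemma \ref{step1} for $V(t,s,h_0)$, with its constant $c$. Let $\mathcal G$ be the list of Lemma
\ref{step2} for entries at most $c$ and $\eta=\eps/2$, with its constant $\gamma$. For large $K$ we
have $|\mathcal L|\le\eps t/2$ and $2K^{-\delta}\le\gamma$.

Let $b\in V(t,s,h_0)$. Some sublist $\mathcal L'$ has sum $b+u$ as in Lemma \ref{step1}, and some
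sublist $\mathcal G'$ has sum $u+u'$ with $u'\in\{0,1\}^t$. Then
\begin{equation}\label{rep}
b=\sum_{E\in\mathcal L'}\one_E-\sum_{G\in\mathcal G'}\one_G+u'.
\end{equation}
So $V(t,s,h_0)$ is 2-generated by the vectors $\one_E$ $(E\in\mathcal L)$, $-\one_G$
$(G\in\mathcal G)$ and $e_1,\dots,e_t$, which number at most $(1+\eps)t$.

If $K^\delta\ge4$, then $(r-1)h_0\ge\frac r4K^{1/2-\delta}\ge rK^{1/2-2\delta}\ge h$. Hence every
member of $V(t,s,h)$ is a sum of $r-1$ members of $V(t,s,h_0)$. Adding their representations gives
coefficients in $\{0,\dots,r-1\}$.\qed

The same two steps handle columns whose entries have very different sizes.

\begin{cor}\label{norm}
Fix $0<\eps<1/2$. As $t\to\infty$, every nonnegative integer matrix with $t$ rows whose columns have
Euclidean norm at most $t^{1/2-\eps}$ is simulated by a binary matrix with $(1+o(1))t$ rows.
\end{cor}
\proof Put $\delta=\eps/2$ and $J=\lceil1/\eps\rceil$. Write a column as $b^{(1)}+\dots+b^{(J)}$,
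where $b^{(j)}$ keeps the entries in $[t^{(j-1)\delta},t^{j\delta})$. The weight of $b^{(j)}$ is at
most $s_j=\lfloor t^{1-2(j+1)\delta}\rfloor$. If $s_j\ge1$, then $K_j=t/s_j$ satisfies
$t^{2(j+1)\delta}\le K_j\le t$, so $t^{j\delta}\le K_j^{1/2-\delta}$. Apply Lemma \ref{step1} for
each such $j$. The lists have total length $o(t)$, and the vectors $u$ add up to a vector of weight
$o(t)$ with entries at most $Jc$. Apply Lemma \ref{step2} to this vector, with $\eta$ arbitrarily
small, and conclude as in (\ref{rep}).\qed

\section{The general case}

Throughout this section,
$$K=t/s,\qquad L=r\sqrt K,\qquad\theta=\max\{1,\log q/\log L\}.$$
We begin with the lower bound.

\begin{la}\label{lower}
For all $1\le s\le t$ and $q,r\ge2$, we have $\sigma_r(t,s,q)\ge t\max\{1,\log q/\log(3L)\}$.
\end{la}
\proof Partition $[t]$ into $m=\lceil K\rceil\le2K$ sets $I_1,\dots,I_m$ of size at most $s$. Let $A$
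have $m$ groups of columns, where the $j$th group consists of all $q$-ary vectors supported in $I_j$.
Suppose an $r$-ary matrix $B$ with $T$ rows simulates $A$. Then $T\ge\operatorname{rank}A=t$.

Choose one column from each group, uniformly and independently, and let $x$ be the indicator vector
of the chosen columns. Then $Ax$ is uniform on $q^t$ vectors, so $Bx$ has entropy at least $t\log q$.
Each coordinate of $Bx$ is a sum of $m$ independent integers in $[0,r-1]$, and so has variance
$v\le m(r-1)^2/4$. An integer random variable of variance $v$ has entropy at most
$\frac12\log(2\pi e(v+\frac1{12}))$. (Add an independent uniform variable on $[0,1]$ and compare
with the normal distribution.) Here $v+\frac1{12}\le mr^2/4\le L^2/2$ and $\pi e<9$. Therefore
$t\log q\le T\log(3L)$.\qed

Taking $s=1$ and $q=\lfloor t^{1/2+\eps}\rfloor$ shows that the exponent $1/2$ in Corollary
\ref{norm} cannot be increased.

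Writing the multiplicities in a base slightly below $L$ and applying Theorem \ref{few} costs about
$t$ tests per digit. This is wasteful when $\theta$ is not an integer. The next lemma lets $\ell$
coordinates share $m$ digits.

\begin{la}\label{digits}
For integers $m\ge\ell\ge1$ and $q\ge2$ there is an integer $\ell\times m$ matrix $C$ such that every
$z\in\Z^\ell$ with $\|z\|_\infty\le q$ equals $Cy$ for some $y\in\Z^m$ with
$\|y\|_\infty\le3^mq^{\ell/m}$.
\end{la}
\proof We use induction on $m$. For $m=\ell$ take the identity matrix. To pass from $m$ to $m+1$,
put $\rho=q^{\ell/(m(m+1))}$ and $R=\lceil\rho\rceil+1$, so that $\rho+1\le R\le3\rho$. Given
$y\in\Z^m$ with $\|y\|_\infty\le3^mq^{\ell/m}$, it suffices to find a small integer solution $w$ of
$$y_i=Rw_{i+1}-w_i\qquad(i=1,\dots,m),$$
since this linear map does not depend on $y$.

The real solution with $w_1=0$ has $|w_i|\le\|y\|_\infty/(R-1)$ for all $i$. Add to it the multiple
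$\tau(R^m,R^{m-1},\dots,1)$, with $0\le\tau<1$, that makes $w_{m+1}$ an integer. The result is still
a solution, and all its entries are integers because $w_i=Rw_{i+1}-y_i$. Finally,
$$\|w\|_\infty\le\frac{3^mq^{\ell/m}}{\rho}+(3\rho)^m=2\cdot3^mq^{\ell/(m+1)},$$
as required.\qed

\begin{thm}\label{main}
As $t/s\to\infty$, uniformly in $q,r\ge2$,
$$\sigma_r(t,s,q)=(1+o(1))\,t\,\max\Big\{1,\frac{\log q}{\log(r\sqrt{t/s})}\Big\}.$$
For all $1\le s\le t$, the formula holds up to an absolute constant factor. The upper bounds are
attained with an integer matrix $W$ that depends only on $t,s,q$ and $r$.
\end{thm}
\proof Since $L\ge2\sqrt K\ge2$, both lower bounds follow from Lemma \ref{lower}. For the upper
bound fix an integer $\ell\ge2$. We show that $(1+O(1/\ell))\theta t$ integer vectors $r$-generate
$V(t,s,q-1)$ once $K$ is large in terms of $\ell$. Note that a linear map sends a generating list of
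a set to a generating list of its image. There are two cases.

Suppose first that $\theta\ge\ell$. Put $H=\lceil L^{1-1/\ell}\rceil$ and
$m=\lceil\theta/(1-1/\ell)\rceil$. Then $H^m\ge q$ and $m\le(1+3/\ell)\theta$. By expansion in base
$H$, the set $V(t,s,q-1)$ lies in an integer linear image of $V(mt,ms,H-1)$. Theorem \ref{few} with
$\eps=1/\ell$ generates the latter by at most $(1+1/\ell)mt$ vectors.

Suppose now that $\theta<\ell$. Put $m=\lceil\ell\theta\rceil+1\le\ell^2+1$ and
$\eps=1/(2\ell^2+2)$. Then
$$q^{\ell/m}\le L^{\ell\theta/m}\le L^{1-1/m}\le L^{1-2\eps}.$$
Let $C$ be the matrix of Lemma \ref{digits}, and put $H=\lfloor3^mL^{1-2\eps}\rfloor$. Cut
$b\in V(t,s,q-1)$ into $g=\lceil t/\ell\rceil$ pieces of length $\ell$, padding the last with zeros.
At most $s$ pieces are nonzero. Each nonzero piece can be written as
$$Cy=\begin{pmatrix}C&-C\one\end{pmatrix}\begin{pmatrix}y+H\one\\ H\end{pmatrix},
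\qquad y\in\Z^m,\quad\|y\|_\infty\le H,$$
where $\one$ is the all-one vector. Each zero piece is the image of the zero vector under the same
matrix. So $V(t,s,q-1)$ lies in an integer linear image of $V((m+1)g,(m+1)s,2H)$. For this set the
ratio of length to weight is $g/s\ge K/\ell$, and for large $K$,
$$2H\le(L/\sqrt\ell)^{1-\eps}\le(r\sqrt{g/s})^{1-\eps}.$$
By Theorem \ref{few}, the number of generators needed is at most
$$(1+\eps)(m+1)g\le(1+\eps)(\ell\theta+3)(t/\ell+1)=(1+O(1/\ell))\theta t,$$
where we used $t\ge K\ge\ell^2$.

Since $\ell$ is arbitrary, Lemma \ref{gen} gives the asymptotic formula. Taking $\ell=2$ gives
$\sigma_r(t,s,q)=O(\theta t)$ when $K$ exceeds an absolute constant. For smaller $K$ we have
$\log L=O(\log r)$, and expansion in base $r$ gives
$\sigma_r(t,s,q)\le t\lceil\log q/\log r\rceil=O(\theta t)$.\qed

\section{Constructions for an arbitrary status set}

Fix a finite set $D\subset\R$ with $|D|\ge2$. This section compares two extreme ways of identifying
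a vector of $D^n$: many tests with few copies, and one test with many copies.

\begin{den}
Let $t_r(n,D)$ be the least number of rows of an $r$-ary matrix that is injective on $D^n$. Let
$Q_D(n)$ be the least $q$ with $t_q(n,D)=1$.
\end{den}

Choose a finitely generated subgroup of $\R$ containing $D$, and identify it with $\Z^\nu$. Let $h$
be a positive integer that bounds the absolute values of all coordinates of the elements of
$D-D=\{x-x':x,x'\in D\}$. Let $P(n)$ be the least integer $p\ge2$ for which some
$a\in\{0,\dots,p-1\}^n$ makes the map
$$D^n\to(\Z/p\Z)^\nu,\qquad x\mapsto\sum_ia_ix_i\bmod p$$
injective. Clearly $P(1)\le h+1$.

Suppose $(a,p)$ works for $n$ items and $(a',p')$ works for $n'$ items. Then the concatenation
$(a,pa')$ works modulo $pp'$: reduce modulo $p$ to find the first $n$ statuses, subtract their
contribution, and divide by $p$. Thus $P(n+n')\le P(n)P(n')$, and by Fekete's lemma the limit
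$$\kappa(D)=\lim_{n\to\infty}P(n)^{1/n}=\inf_nP(n)^{1/n}$$
exists. Since $P(n)^\nu\ge|D|^n$, we have $\kappa(D)>1$. The next lemma merges any design into a
single test.

\begin{la}\label{merge}
If $t=t_r(n,D)$, then $P(n)\le2(9hrn/\sqrt t)^t$. Consequently
$\kappa(D)=\lim_{n\to\infty}Q_D(n)^{1/n}$, and $\kappa(D)$ does not depend on the chosen subgroup.
\end{la}
\proof Let $A$ be an optimal matrix. Its rows are linearly independent, since a dependent row could
be deleted. In particular $1\le t\le n$. Let $Z$ be the set of integer points of the zonotope
$A[-h,h]^n$. By Shephard's decomposition \cite{She}, this zonotope is a union of translates of the
parallelepipeds $A_I[-h,h]^t$, one for each nonsingular $t\times t$ submatrix $A_I$ of $A$. Each of
these is covered by $(2h+1)^t$ translates of $A_I[0,1)^t$, and every such translate contains exactly
$|\det A_I|$ integer points. By Hadamard's inequality,
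$$|Z|\le\binom nt(2h+1)^t(r\sqrt t)^t\le M,\qquad\mbox{where } M=(9hrn/\sqrt t)^t.$$

Choose a prime $p$ with $M<p\le2M$. The entries of points of $Z$ have absolute value at most
$hrn\le M$, so the nonzero points of $Z$ are nonzero modulo $p$. A uniformly random
$u\in\mathbb F_p^t$ is orthogonal to a given one of them with probability $1/p$. Hence some $u$ is
orthogonal to none. Put $a=u^TA\bmod p$.

For distinct $x,x'\in D^n$, one of the $\nu$ coordinate vectors $z\in[-h,h]^n$ of $x-x'$ satisfies
$Az\ne0$. Then $Az\in Z\setminus\{0\}$, so $\sum_ia_iz_i\not\equiv0\pmod p$. This proves $P(n)\le2M$.
Taking $r=Q_D(n)$ and $t=1$ gives $P(n)\le18hn\,Q_D(n)$. Since also $Q_D(n)\le P(n)$, the second
assertion follows.\qed

\begin{thm}\label{status}
Let $D\subset\R$ be a fixed finite set with $|D|\ge2$, and let $r=r(n)\ge2$ satisfy $\log r=o(n)$.
Then
$$t_r(n,D)=(1+o(1))\frac{n\log\kappa(D)}{\log(r\sqrt n)}.$$
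In particular, $t_2(n,D)=(2\log\kappa(D)+o(1))\,n/\log n$.
\end{thm}
\proof Write $\kappa=\kappa(D)$, $\Lambda=\log(r\sqrt n)$ and $m=\lceil\Lambda/\log\kappa\rceil$.
Then $m\to\infty$ and $m=o(n)$. Divide the items into
$$t=\lceil n/m\rceil=(1+o(1))\,n\log\kappa/\Lambda$$
groups of size at most $m$, and identify each group by one $q$-ary test with $q=Q_D(m)$. This design
has column weight $1$, and $t\to\infty$. By Lemma \ref{merge} we have $\log q=(1+o(1))\Lambda$, while
$\log(r\sqrt t)\ge\Lambda-\frac12\log m=(1-o(1))\Lambda$. By Theorem \ref{main}, the design is
simulated by $(1+o(1))t$ tests that are $r$-ary. This proves the upper bound.

For the lower bound put $T=t_r(n,D)$. Since $\kappa^n\le P(n)$, Lemma \ref{merge} gives
$$n\log\kappa\le1+T\Lambda+T\log\big(9h\sqrt{n/T}\big).$$
The upper bound shows that $T=o(n)$, so the last term is $o(n)$.\qed

The following bounds determine $\kappa(D)$ in a number of cases. Part (iii) is an instance of
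Delsarte's linear programming method \cite{Del}.

\begin{pro}\label{values}
\begin{enumerate}
\item[(i)] If $D'-D'\subseteq D-D$, then $\kappa(D')\le\kappa(D)$.
\item[(ii)] If the elements of $D\subset\Z^\nu$ are distinct modulo $m$, then $\kappa(D)\le m$.
\item[(iii)] If $D\subset\Z$ and $\mu=\min_{|\zeta|=1}|\sum_{x\in D}\zeta^x|^2$, then
$\kappa(D)\ge(|D|^2-\mu)/(|D|-\mu)$. Thus $\kappa(D)\ge|D|$, with strict inequality if $\mu>0$.
\end{enumerate}
\end{pro}
\proof A test is injective on $D^n$ exactly when it vanishes on no nonzero vector of $(D-D)^n$. This
gives (i). In (ii) we have $P(1)\le m$.

For (iii), take $\Z$ as the subgroup and write
$F(\zeta)=|\sum_{x\in D}\zeta^x|^2-\mu=\sum_{z\in D-D}f_z\zeta^z$ for $|\zeta|=1$. The function $F$
is nonnegative and not constant, so its mean $f_0=|D|-\mu$ is positive. Let $(a,p)$ attain $P(n)$.
The only $z\in(D-D)^n$ with $\sum_ia_iz_i\equiv0\pmod p$ is $z=0$. Therefore
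$$f_0^{\,n}=\frac1p\sum_{\zeta^p=1}\prod_{i=1}^nF(\zeta^{a_i})\ge\frac{F(1)^n}{p},$$
and $P(n)^{1/n}\ge F(1)/f_0$.\qed

\begin{cor}\label{inhibitor}
Let $D=\{-k,0,1\}$ with $k>0$. If $k$ is irrational, then $\kappa(D)=2$. If $k$ is an integer, then
$\kappa(D)=3$ when $k\equiv1\pmod3$, and $\kappa(D)>3$ otherwise. If $k=2$, then $\kappa(D)=4$.
\end{cor}
\proof Parts (ii) and (iii) give $\kappa(\{0,\dots,m-1\})=m$. For irrational $k$, the set $D$
contains $\{0,1\}$ and corresponds to $\{(0,-1),(0,0),(1,0)\}\subset\Z^2$, whose elements are
distinct modulo $2$. So $\kappa(D)=2$.

If $k\equiv1\pmod3$, the elements of $D$ are distinct modulo $3$, and $\kappa(D)=3$. For an integer
$k$ and $|\zeta|=1$, the equation $1+\zeta+\zeta^{-k}=0$ forces $\zeta$ and $\zeta^{-k}$ to be the
two primitive cube roots of unity, and hence $k\equiv1\pmod3$. For all other integers $k$ we
therefore have $\mu>0$. Finally, $\{-2,0,1\}$ has the same difference set as $\{0,1,2,3\}$.\qed

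\subsection*{Concluding remarks}

Table 1 summarizes the number of ordinary tests needed to simulate a $q$-ary design with $t$ tests
and column weight at most $s$. Table 2 lists the results for the inhibitor model.

\begin{center}\small
Table 1: The value of $\sigma_2(t,s,q)$ (Theorem \ref{main})\\[4pt]
\begin{tabular}{ll}
\hline
$t/s\to\infty$ and $q\le\sqrt{t/s}$ & $(1+o(1))\,t$\\
$t/s\to\infty$ and $q\ge\sqrt{t/s}$ & $(2+o(1))\,t\log q/\log(t/s)$\\
$t/s$ bounded & $\Theta(t\log q)$\\
\hline
\end{tabular}

\bigskip
Table 2: The limit of $t_2(n,\{-k,0,1\})\log n/n$ (Corollary \ref{inhibitor})\\[4pt]
\begin{tabular}{cccc}
\hline
$k$ irrational & $k=1,4,7,\dots$ & $k=2$ & other positive integers\\
\hline
$2$ & $\log9$ & $4$ & greater than $\log9$\\
\hline
\end{tabular}
\end{center}

These results count tests only. A simulating design may place an item in more tests than the
original does, and we have not studied noise. The lower bound of Theorem \ref{main} concerns the
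worst design with the given parameters, so a particular design may be cheaper to simulate. Two
questions remain open: the leading constant of $\sigma_2(t,s,q)$ when $t/s$ is a fixed number
greater than one, and the exact value of $\kappa(D)$ in general, starting with $D=\{-3,0,1\}$.

\end{document}
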